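\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage[margin=2.3cm]{geometry}
\usepackage{xcolor}
\usepackage[colorlinks=true,citecolor=teal,linkcolor=teal,urlcolor=teal]{hyperref}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{rmk*}{Remark}

\newcommand{\CI}{\mathrm{CI}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}

\title{A Short Proof of Uniform Coverage for\\ Imbens--Manski--Stoye Confidence Bands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many functions of economic interest are identified only up to a lower and an upper bound.
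\citet{IO26} construct a confidence band for such functions and show that its worst-case asymptotic coverage equals the nominal level.
We give a short and elementary proof of their theorem.
A single finite-dimensional Gaussian distribution function approximates the coverage probability of every function in the identified set, and its log-concavity places the worst case at the endpoints.
The proof needs no superefficiency lemma, no distinction between narrow and wide identified sets, and no coupling theorem.
We also determine how fast the bias and the error in an estimated critical value must vanish.
\end{abstract}

\textbf{Keywords:} Confidence band, log-concavity, partial identification

\vspace{0.2cm}

\textbf{JEL Classification:} C12, C14

\section{Introduction}\label{sec:intro}

Data often determine a function, such as a treatment effect distribution or a regression function with interval outcomes, only up to two bounding functions.
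A confidence band should then cover each function between the bounds with a prescribed probability, however close or far apart the bounds are.

The scalar version of this problem was solved by \citet{IM04}, whose critical value is calibrated at the two endpoints of the identified interval.
\citet{Stoye09} showed that their argument relies on superefficient estimation of the length of that interval, and that ordered estimators of the bounds have this property.
\citet{IO26}, henceforth IO, carry the construction over to functions.
Their main result, Theorem~1, says that calibration over the functions that equal one of the two bounds at each point gives exact worst-case coverage in the limit.

The proof in IO is the only one we know of.
By their account, it follows the treatment of vectors in \citet{FP25}.
It first applies the coupling and anti-concentration theorems of \citet{CCK16} for non-centered suprema.
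It then derives a uniform version of Stoye's superefficiency lemma from the Berry--Esseen theorem and a second Gaussian approximation.
Finally, it treats narrow and wide identified intervals separately, subdividing the wide case according to which endpoint is far from the parameter.

This paper replaces these steps with one reduction.
We partition the coverage inequalities into finitely many cells, using only the influence functions, and keep the tightest threshold in each cell.
The parameter then enters only as the argument of a fixed Gaussian distribution function, and one application of log-concavity on a finite-dimensional cube handles all widths.
The assumptions on ordered estimators, on superefficiency, on limits of the scaled width and on the covering number of the drift all become unnecessary.
The approximation that remains is simple enough to prove in full, so the theorems of \citet{CCK16} are not needed either.

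The individual tools are known, and our contribution is the shorter route through them.
Log-concavity is used to locate the worst case by \citet{Stoye09}, \citet{FP25} and IO.
Discretizing the index class is also the first step in \citet{CCK16}, although their net must approximate the drift as well.
Lemma~\ref{lem:net} uses shifted symmetrization, as in \citet{LRS15} and \citet{ZH16}.
Lemma~\ref{lem:anti} is a form of the inequality of \citet{Nazarov03}, proved by the conditioning device of \citet{CCK15}; see \citet[Lemma~C.10]{CMU26} for a version for processes.
Lemma~\ref{lem:clt} is a central limit theorem for rectangles of the kind in \citet{CCK17}.
Its proof is Lindeberg's method with a smoothed maximum \citep{Chatterjee05}, together with the stability of the smoothing weights observed by \citet{CCK13}.

\paragraph{Remark on scope.}
Theorem~1 of IO is stated for the band with the population critical value and scales, and it assumes a negligible bias without specifying a rate.
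We prove that statement, making the rate explicit.
Their proof also treats the band with an estimated critical value and scales.
We cover this band too, under plain consistency when the critical value is bounded and under a rate condition when it diverges.
Proposition~\ref{prop:rates} shows that the conclusions fail without these rates.
We do not revisit their Theorem~2 on the bootstrap.

\paragraph{Setup.}
Fix $\alpha\in(0,1)$ and a nonempty set $\X$, and let $X_1,\dots,X_n$ be i.i.d.\ with law $F\in\F$.
The identified set $\Theta_n(F)$ consists of all functions $\theta$ on $\X$ with $\theta_l\le\theta\le\theta_u$, where $\theta_l\le\theta_u$ are real-valued. Put $\Delta\coloneqq\theta_u-\theta_l$.
For $t\in\{u,l\}$, let $\hat\theta_t$ estimate $\theta_t$, with rate $r_n^{1/2}$ and nonrandom scale $\sigma_t(x)>0$.
All population quantities may depend on $n$ and $F$.
Given a nonrandom critical value $c_n=c_n(F)$, the band is
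\[
\CI_n(x)\coloneqq\Big[\hat\theta_l(x)-c_n\sigma_l(x)/r_n^{1/2},\ \ \hat\theta_u(x)+c_n\sigma_u(x)/r_n^{1/2}\Big].
\]
We write $\widehat\CI_n$ for the same band with estimates $\hat c_n,\hat\sigma_t$ in place of $c_n,\sigma_t$.
Probabilities of nonmeasurable events are outer probabilities.

\paragraph{Overview.}
The members of $\Theta_n(F)$ are the functions $\theta_l+v\Delta$ with $v\in[0,1]^\X$.
On $T\coloneqq\{u,l\}\times\X$, define
\begin{align*}
Z_n(u,x)&\coloneqq r_n^{1/2}\frac{\theta_u(x)-\hat\theta_u(x)}{\sigma_u(x)},
&B(u,x;v)&\coloneqq r_n^{1/2}\frac{(1-v(x))\Delta(x)}{\sigma_u(x)},\\
Z_n(l,x)&\coloneqq r_n^{1/2}\frac{\hat\theta_l(x)-\theta_l(x)}{\sigma_l(x)},
&B(l,x;v)&\coloneqq r_n^{1/2}\frac{v(x)\Delta(x)}{\sigma_l(x)}.
\end{align*}
The band $\CI_n$ covers $\theta_l+v\Delta$ exactly when
\begin{equation}\label{eq:cover}
Z_n(\tau)\le c_n+B(\tau;v)\quad\text{for all }\tau\in T.
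\end{equation}
We show that the probability of \eqref{eq:cover} is $P(G\le h(v))+o(1)$ uniformly in $v$, where $G$ is a Gaussian vector that does not depend on $v$ and $h(v)$ lists the tightest threshold in each cell.
Since $B$ is affine in $v$, this Gaussian probability has the same infimum over $[0,1]^\X$ as over $\{0,1\}^\X$, where $c_n$ is calibrated.

\paragraph{Paper Organization.}
Section~\ref{subsec:coverage} states the theorem and compares its assumptions with those of IO.
Section~\ref{subsec:rates} shows that the rates are needed.
Section~\ref{sec:proof} contains the proofs.

\section{Uniform Coverage and Required Rates}

\subsection{Uniform Coverage}\label{subsec:coverage}

Write the linear expansion of the estimators as
\[
Z_n(\tau)=\Gn f_\tau+R_n(\tau),\qquad \Gn f\coloneqq n^{-1/2}\sum_{i=1}^n f(X_i),
\]
where each $f_\tau$ is measurable with mean zero and $R_n$ includes the bias.
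The function $f_{(t,x)}$ is $\tilde\psi_{t,x}$ in IO.
Let $\Psi\coloneqq\{f_\tau:\tau\in T\}$, and let $\|\cdot\|_{Q,p}$ be the $L^p(Q)$ norm.
Our first condition is contained in Assumption~4(i)--(iii) of IO.

\begin{assumption}\label{as:class}
For each $n$ and $F$ there are constants $A\ge e$, $\nu\ge1$, $q\ge4$ and $b\ge\bar\sigma>0$, and a measurable envelope $\bar\Psi$ of $\Psi$, such that:
\begin{itemize}
\item[(i)] Every member of $\Psi$ is the pointwise limit of a sequence from a fixed countable subset $\Psi_0$.
\item[(ii)] For every finitely supported probability measure $Q$ and $\varepsilon\in(0,1]$, the class $\Psi$ is covered by at most $(A/\varepsilon)^\nu$ balls in $L^2(Q)$ with centers in $\Psi$ and radius $\varepsilon\|\bar\Psi\|_{Q,2}$.
\item[(iii)] $\|\bar\Psi\|_{F,q}\le b$, and $\E_F f^2\le\bar\sigma^2$ and $\E_F|f|^3\le\bar\sigma^2b$ for all $f\in\Psi$.
\end{itemize}
\end{assumption}

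Put $L\coloneqq\nu\log(An)$ and $s\coloneqq\inf_{f\in\Psi}\|f\|_{F,2}$.
The complexity $K_n(F)$ of IO is at least $\nu\{\log n\vee\log(Ab/\bar\sigma)\}\ge L/2$.
Hence the next condition follows from their Assumption~5 on discarding $\eta>0$ and $\gamma_n<1$ there.

\begin{assumption}\label{as:rate}
The number $s$ is bounded away from zero over $n$ and $F$, and, uniformly in $F$,
\[
\frac{bL^{3/2}}{s\,n^{1/2-1/q}}\to0,\qquad \frac{b\bar\sigma^2L^{7/2}}{s^3n^{1/2}}\to0 .
\]
\end{assumption}

IO define $c_n$ by setting the following infimum equal to $1-\alpha$.
Their proof uses the Gaussian analogue of that equation, which also implies our condition; see the remark at the end of Section~\ref{subsec:proof-coverage}.

\begin{assumption}\label{as:cv}
Uniformly in $F$,
\[
\inf_{v\in\{0,1\}^\X}P_F\big(\Gn f_\tau\le c_n+B(\tau;v)\text{ for all }\tau\in T\big)\to1-\alpha .
\]
\end{assumption}

The last condition says which errors are negligible.
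Let $\kappa_n\coloneqq\min\{1+|c_n|,\sqrt L\}$.

\begin{assumption}\label{as:error}
The following hold in probability, uniformly in $F$.
\begin{itemize}
\item[(i)] $\kappa_n\sup_{\tau\in T}|R_n(\tau)|\to0$.
\item[(ii)] $\kappa_n\sup_{(t,x)\in T}|\hat c_n\hat\sigma_t(x)/\sigma_t(x)-c_n|\to0$.
\end{itemize}
\end{assumption}

Under Assumption~1 of IO, $R_n$ is a bias plus a term that is $o_P(n^{-\varepsilon})$ for each $\varepsilon>0$.
The latter term satisfies (i), because Assumption~\ref{as:rate} gives $\sqrt L=o(n^{1/14})$.
For the bias, (i) is the precise form of their requirement that it be dominated by the stochastic term.
When $c_n$ is bounded, (i) asks only that the bias vanish uniformly, and (ii) follows from uniform consistency of $\hat c_n$ and $\hat\sigma_t/\sigma_t$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:class}--\ref{as:cv} and \ref{as:error}(i),
\[
\sup_{F\in\F}\Big|\inf_{\theta\in\Theta_n(F)}P_F\big(\theta(x)\in\CI_n(x)\text{ for all }x\in\X\big)-(1-\alpha)\Big|\to0 .
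\]
In particular,
\[
\liminf_{n\to\infty}\inf_{F\in\F}\inf_{\theta\in\Theta_n(F)}P_F\big(\theta(x)\in\CI_n(x)\text{ for all }x\in\X\big)=1-\alpha .
\]
If Assumption~\ref{as:error}(ii) also holds, the same is true of $\widehat\CI_n$.
\end{theorem}

\subsection{Necessity of the Rates}\label{subsec:rates}

In general, errors of exact order $1/\kappa_n$ cannot be allowed in either part of Assumption~\ref{as:error}.
Let $\X=\{1,2,\dots\}$, and let $\F$ consist of the single law under which the coordinates of $X_i=(X_{i,1},X_{i,2},\dots)$ are independent standard normal.
Take $\theta_l=\theta_u=0$, $r_n=n$, $\sigma_t=\hat\sigma_t=1$ and
\[
\hat\theta_l(x)=\hat\theta_u(x)=\frac1n\sum_{i=1}^nX_{i,x\wedge n}+\frac{\mu_n}{\sqrt n},
\]
where $\mu_n$ is a nonrandom bias.
The exact critical value solves $(2\Phi(c_n)-1)^n=1-\alpha$.

\begin{proposition}\label{prop:rates}
This model satisfies Assumptions~\ref{as:class}--\ref{as:cv}, and $\kappa_n\asymp c_n\to\infty$. Fix $\lambda>0$.
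\begin{itemize}
\item[(i)] If $\mu_n=\lambda/c_n$, the coverage of $\CI_n$ tends to $(1-\alpha)^{\cosh\lambda}<1-\alpha$.
\item[(ii)] If $\mu_n=0$ and $\hat c_n=c_n-\lambda/c_n$, then Assumptions~1--5 of IO hold for large $n$, but the coverage of $\widehat\CI_n$ tends to $(1-\alpha)^{\exp\lambda}<1-\alpha$.
\end{itemize}
\end{proposition}

\section{Proofs}\label{sec:proof}

\subsection{Proofs for Section~\ref{subsec:coverage}}\label{subsec:proof-coverage}

It suffices to prove convergence along an arbitrary sequence $F=F_n\in\F$, which we now fix.
Multiplying the scales by $s$ and dividing the critical values, $b$ and $\bar\sigma$ by $s$ leaves the bands unchanged and preserves the assumptions.
We may therefore take $s=1$.
The symbol $\lesssim$ hides a constant depending at most on $\alpha$.
Inequalities between vectors, and the addition of a scalar to a vector, are coordinatewise.

We use three textbook facts about a centered, possibly degenerate, Gaussian vector $G$ in $\R^N$.
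\begin{itemize}
\item[(G1)] The function $h\mapsto P(G\le h)$ is log-concave \citep{Prekopa71}.
\item[(G2)] If all variances are at most one, then $\E\|G\|_\infty^4\lesssim\log^2(N+1)$, by the union bound.
\item[(G3)] If all variances are at most one, then $\max_j(G_j)_+$ has variance at most one, by the Gaussian Poincar\'e inequality \citep[Section~3.7]{BLM13}.
\end{itemize}

The first lemma supplies the cells and bounds the oscillation within them.

\begin{lemma}\label{lem:net}
Under Assumption~\ref{as:class}:
\begin{itemize}
\item[(i)] For $\varepsilon\in(0,1]$, a subset of $\Psi$ with pairwise $L^2(F)$ distances at least $\varepsilon b$ has at most $(8A/\varepsilon)^\nu$ elements.
\item[(ii)] $W\coloneqq\sup\{|\Gn(f-f')|:f,f'\in\Psi,\ \|f-f'\|_{F,2}<b/n\}$ satisfies $\E W\lesssim bL/n^{1/2-1/q}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Given a finite such subset, the law of large numbers provides an empirical measure $Q$ under which its pairwise distances exceed $\varepsilon b/2$ and $\|\bar\Psi\|_{Q,2}\le2b$.
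A ball of radius $(\varepsilon/8)\|\bar\Psi\|_{Q,2}$ contains at most one of its elements.

(ii) By dominated convergence, the supremum is unchanged if $f,f'$ are restricted to $\Psi_0$.
Let $g$ range over the corresponding functions $|f-f'|$, so that $0\le g\le2\bar\Psi$ and $\E g\le b/n$.
With an independent copy $(X_i')$ of the sample, Jensen's inequality gives
\[
\sqrt n\,\E W\le\E\sup_g\sum_{i=1}^ng(X_i)\le2b+\E\sup_gV(g),\qquad V(g)\coloneqq\sum_{i=1}^n\{g(X_i)-2g(X_i')\}.
\]
Swap each pair $(X_i,X_i')$ according to an independent fair coin, which preserves the joint law, and condition on the $2n$ points before the swaps.
Let $M$ be the largest value of $\bar\Psi$ at these points; we may assume $M>0$.
Apply Assumption~\ref{as:class}(ii) to their empirical measure $Q$ with $\varepsilon=1/n$, and take absolute differences of centers.
This gives at most $e^{2L}$ functions $\tilde g$, with values in $[0,2M]$ at these points, such that each $g$ is within $2M/n$ of some $\tilde g$ in $L^1(Q)$.
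For that $\tilde g$ we have $V(g)\le V(\tilde g)+8M$.

For $y,y'\in[0,2/5]$, the inequality $\cosh z\le e^{z^2/2}$ gives
\[
\tfrac12\big(e^{y-2y'}+e^{y'-2y}\big)\le\exp\big\{-\tfrac12(y+y')+\tfrac98(y-y')^2\big\}\le1 .
\]
Thus each $\exp\{V(\tilde g)/(5M)\}$ has conditional mean at most one, and by Jensen's inequality $\max_{\tilde g}V(\tilde g)$ has conditional mean at most $10ML$.
Since $\E M\le(2n)^{1/q}b$ and $L\ge1$, the bound follows.
\end{proof}

Choose a maximal family $f_{\tau_1},\dots,f_{\tau_N}$ with pairwise $L^2(F)$ distances at least $b/n$.
By Lemma~\ref{lem:net}(i), $\log(N+1)\lesssim L$.
Partition $T$ into cells $T_j\ni\tau_j$ such that $\|f_\tau-f_{\tau_j}\|_{F,2}<b/n$ for $\tau\in T_j$.
Let $S\coloneqq(\Gn f_{\tau_j})_{j\le N}$, and let $G$ be centered Gaussian with the same covariance matrix.
Writing $s_j\ge1$ for the standard deviation of $G_j$, put
\[
\Gamma(h)\coloneqq P(G\le h),\qquad m\coloneqq\E\max_{j\le N}(G_j/s_j)_+ .
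\]
By (G2), $0<m\lesssim\sqrt L$.
None of these objects depends on $v$ or $\Delta$.

\begin{lemma}\label{lem:anti}
For all $h\in\R^N$ and $\delta>0$, we have $\Gamma(h+\delta)-\Gamma(h)\le m\delta$.
\end{lemma}

\begin{proof}
Dividing coordinate $j$ by $s_j\ge1$, we may assume unit variances.
Let $J$ be the least index maximizing $G_j-h_j$.
Fix $j$ and condition on the residuals $U_k\coloneqq G_k-\Cov(G_k,G_j)G_j$, which are jointly independent of $G_j$.
Each difference $G_j-G_k=\{1-\Cov(G_k,G_j)\}G_j-U_k$ is nondecreasing in $G_j$.
Hence $J=j$ exactly when $G_j$ lies in an upper half-line, with some endpoint $\zeta\in[-\infty,\infty]$.
On that half-line the standard normal density $\phi$ is at most $\phi(\zeta_+)=\int_\zeta^\infty y_+\phi(y)\,dy$.
Therefore
\[
P(J=j,\ 0<G_j-h_j\le\delta)\le\delta\,\E\big[(G_j)_+1\{J=j\}\big].
\]
Summing over $j$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:clt}
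Under Assumptions~\ref{as:class} and \ref{as:rate}, $\sup_{h\in\R^N}|P(S\le h)-\Gamma(h)|\to0$.
\end{lemma}

\begin{proof}
Fix $\rho\in(0,1)$, and set $a\coloneqq\rho/L$, $\delta\coloneqq\rho/\sqrt L$ and $\beta\coloneqq L^{3/2}/\rho^3$.
Give every vector in $\R^N$ an extra coordinate, indexed by $0$ and equal to zero, and define
\[
H(y)\coloneqq\Big(\sum_{k=0}^Ne^{\beta y_k}\Big)^{-a},\qquad \pi_j(y)\coloneqq\frac{e^{\beta y_j}}{\sum_{k=0}^Ne^{\beta y_k}} .
\]
We have $0\le H\le1$. Moreover $H(y)\ge(N+1)^{-a}$ if $y\le0$, and $H(y)\le e^{-a\beta\delta}=e^{-1/\rho}\le\rho$ if some $y_j>\delta$.
So, for an absolute constant $C$,
\begin{equation}\label{eq:smooth}
1\{y\le0\}-C\rho\le H(y)\le1\{y\le\delta\}+\rho .
\end{equation}

Write $H(y+\lambda z)=e^{-a\ell(\lambda)}$, where $\ell\ge0$.
Then $\ell',\ell'',\ell'''$ are the mean, variance and third central moment of $(\beta z_j)_j$ under the weights $\pi_j(y+\lambda z)$.
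As $a\le1$, H\"older's inequality gives
\[
\Big|\frac{d^3}{d\lambda^3}H(y+\lambda z)\Big|\le a\big(|\ell'''|+3|\ell'\ell''|+|\ell'|^3\big)\lesssim a\beta^3\sum_j\pi_j(y+\lambda z)|z_j|^3 .
\]
If $\beta\|z\|_\infty\le1$, then $\pi_j(y+\lambda z)\le e^2\pi_j(y)$ for $\lambda\in[0,1]$.
Otherwise the right side is at most $a(\beta\|z\|_\infty)^p$ for every $p\ge3$.
The error of the second-order Taylor expansion of $H(y+z)$ about $y$ is thus at most an absolute constant times
\begin{equation}\label{eq:taylor}
a\beta^3\sum_j\pi_j(y)|z_j|^3+a(\beta\|z\|_\infty)^p .
\end{equation}

Replace the $n$ summands of $S$, one at a time, by independent copies of $G/\sqrt n$.
At each step, expand about the sum $y$ of the other summands minus $h$, which is independent of the two summands being exchanged.
Terms of order at most two cancel in expectation.
Both summands satisfy $\E|z_j|^3\lesssim b\bar\sigma^2n^{-3/2}$, and $\sum_j\pi_j(y)=1$.
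Using \eqref{eq:taylor} with $p=q$ for the data, and with $p=4$ and (G2) for the Gaussian summands, we obtain
\[
\sup_h|\E H(S-h)-\E H(G-h)|\lesssim\frac{b\bar\sigma^2L^{7/2}}{\rho^8n^{1/2}}+\Big(\frac{bL^{3/2}}{\rho^3n^{1/2-1/q}}\Big)^q+\frac{\bar\sigma^4L^7}{\rho^{11}n}.
\]
This tends to zero by Assumption~\ref{as:rate}, since $b\ge s=1$.
By \eqref{eq:smooth}, uniformly in $h$,
\[
\Gamma(h-\delta)-(C+1)\rho-o(1)\le P(S\le h)\le\Gamma(h+\delta)+(C+1)\rho+o(1).
\]
Lemma~\ref{lem:anti} gives $|\Gamma(h\pm\delta)-\Gamma(h)|\le m\delta\lesssim\rho$, and $\rho$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $v\in[0,1]^\X$, record the tightest threshold in each cell:
\[
h_j(v)\coloneqq c_n+\inf_{\tau\in T_j}B(\tau;v),\qquad p(v)\coloneqq\Gamma(h(v)).
\]

\medskip\noindent\textbf{Step 1: coverage is approximated by $p$.}
Let $D$ be any random function on $T$ with $m\|D\|_\infty\to0$ in probability.
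Consider the event
\[
\mathcal C(v;D)\coloneqq\{\Gn f_\tau+D(\tau)\le c_n+B(\tau;v)\text{ for all }\tau\in T\}.
\]
Whenever $W+\|D\|_\infty\le\delta$, we have, for every $v$,
\[
S\le h(v)-\delta\quad\Longrightarrow\quad\mathcal C(v;D)\quad\Longrightarrow\quad S\le h(v)+\delta .
\]
Take $\delta=\rho/m$ with $\rho>0$ fixed.
Lemma~\ref{lem:net}(ii) and Assumption~\ref{as:rate} give $m\E W\to0$, so $P(W+\|D\|_\infty>\delta)\to0$.
By Lemmas~\ref{lem:anti} and \ref{lem:clt}, the two outer events have probability within $\rho+o(1)$ of $p(v)$, uniformly in $v$.
Hence
\begin{equation}\label{eq:approx}
\sup_{v\in[0,1]^\X}|P(\mathcal C(v;D))-p(v)|\to0 .
\end{equation}

\medskip\noindent\textbf{Step 2: the worst case is at the endpoints.}
Fix $v\in[0,1]^\X$ and $\delta>0$, and choose $\tau_j'\in T_j$ with $c_n+B(\tau_j';v)\le h_j(v)+\delta$.
The function
\[
p^*(w)\coloneqq\Gamma\big((c_n+B(\tau_j';w))_{j\le N}\big),\qquad w\in[0,1]^\X,
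\]
depends on at most $N$ values of $w$.
It is log-concave in them by (G1), because $B$ is affine in $w$.
A log-concave function on a finite-dimensional cube is smallest at a vertex, so some $w\in\{0,1\}^\X$ satisfies
\[
p(w)\le p^*(w)\le p^*(v)\le p(v)+m\delta ,
\]
where the last inequality is Lemma~\ref{lem:anti}.
Let $\delta\downarrow0$, and then use \eqref{eq:approx} with $D=0$ and Assumption~\ref{as:cv}:
\begin{equation}\label{eq:vertex}
\inf_{v\in[0,1]^\X}p(v)=\inf_{v\in\{0,1\}^\X}p(v)\to1-\alpha .
\end{equation}

\medskip\noindent\textbf{Step 3: the errors are negligible.}
By \eqref{eq:cover}, the event that $\CI_n$ covers $\theta_l+v\Delta$ is $\mathcal C(v;R_n)$.
For $\widehat\CI_n$ it is $\mathcal C(v;D)$ with $D(t,x)=R_n(t,x)+c_n-\hat c_n\hat\sigma_t(x)/\sigma_t(x)$.
The theorem therefore follows from \eqref{eq:approx}, \eqref{eq:vertex} and Assumption~\ref{as:error} once we know that $m\lesssim\kappa_n$ for large $n$.

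We already have $m\lesssim\sqrt L$.
For the other bound, let $Y_t$ be the maximum of $(G_j/s_j)_+$ over those $j$ with $\tau_j\in\{t\}\times\X$, an empty maximum being zero.
The drift $B(l,\cdot\,;v)$ vanishes at $v\equiv0$, and $B(u,\cdot\,;v)$ vanishes at $v\equiv1$.
So Assumption~\ref{as:cv} and Lemma~\ref{lem:clt}, with the remaining coordinates of $h$ sent to infinity, give $P(Y_t\le|c_n|)\ge1-\alpha-o(1)$ for both $t$.
By (G3) and Chebyshev's inequality, $\E Y_t\le|c_n|+(1-\alpha)^{-1/2}+o(1)$.
Thus $m\le\E Y_l+\E Y_u\lesssim1+|c_n|$.
\end{proof}

\begin{rmk*}[Gaussian calibration]
Assumption~\ref{as:cv} is equivalent to the same condition with $\Gn$ replaced by the centered Gaussian process $\mathbb G$ on $\Psi$ with the same covariance and $L^2(F)$-continuous paths.
Indeed, Dudley's inequality bounds the expected oscillation of $\mathbb G$ over distances at most $\delta$ by a constant times $\int_0^\delta\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon$, where $\mathcal N(\varepsilon)$ is the $\varepsilon$-packing number \citep[Corollary~2.2.8]{VW96}.
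By Lemma~\ref{lem:net}(i), the analogue of $W$ for $\mathbb G$ therefore has mean $\lesssim b\sqrt L/n=o(1/m)$.
Step~1 with $D=0$, which does not use Assumption~\ref{as:cv}, now shows that the probabilities for $\mathbb G$ and for $\Gn$ both equal $p(v)+o(1)$ uniformly in $v$.
\end{rmk*}

\subsection{Proofs for Section~\ref{subsec:rates}}

\begin{proof}[Proof of Proposition~\ref{prop:rates}]
The class $\Psi$ consists of the first $n$ coordinate maps and their negatives.
With their maximum as envelope, Assumption~\ref{as:class} holds for $A=3n$, $\nu=1$, $q=4$, $\bar\sigma=s=1$ and $b$ a large multiple of $\sqrt{\log(3n)}$.
Assumptions~\ref{as:rate} and \ref{as:cv} are then immediate.
In case (ii), the expansion is exact, the two estimators coincide, $\Delta$ and $B$ vanish, and $\hat c_n-c_n\to0$.
Also $K_n(F)\asymp\log n$ and $\E f^4=3\le b^2$.
Hence Assumptions~1--5 of IO hold for large $n$, with $\eta=1/n$ and $\gamma_n=1/\log n$.

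Let $\bar\Phi\coloneqq1-\Phi$.
The definition of $c_n$ gives $2n\bar\Phi(c_n)\to-\log(1-\alpha)$, so $c_n\sim\sqrt{2\log n}\asymp\kappa_n$.
Since $\bar\Phi(c)\sim\phi(c)/c$ as $c\to\infty$, we have $\bar\Phi(c_n\mp\lambda/c_n)/\bar\Phi(c_n)\to e^{\pm\lambda}$.
The coverage probabilities in (i) and (ii) are, respectively,
\[
\{1-\bar\Phi(c_n-\lambda/c_n)-\bar\Phi(c_n+\lambda/c_n)\}^n\qquad\text{and}\qquad\{1-2\bar\Phi(c_n-\lambda/c_n)\}^n ,
\]
and the stated limits follow.
\end{proof}

\end{document}
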